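\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{Main}{Main result}
\newtheorem*{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}

\title{A short proof of the spectral law of unsupervised Hebbian nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hebbian matrix that stores $M$ noisy examples of each of
$K\simeq\alpha N$ hidden binary patterns. Agliari, Duarte Mour\~ao, Fachechi
and Vivo found its limiting eigenvalue density by the replica method, taking
the existence of the limit for granted. We give a short, self-contained proof
of their formula, existence included. Removing all the examples of one pattern
at once leads to a monotone equation for a single real number, with an error
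controlled by one second-moment computation. The density is then read from the
roots of a cubic. The proof uses no theorem of random matrix theory and no
concentration inequality. Together with a standard moment inequality, the same
removal also gives almost sure convergence and the spectrum of the regularized
coupling matrix.
\end{abstract}

\section*{Introduction}

An associative network keeps what it has learned in a matrix of pairwise
couplings. In the Hopfield model \cite{Hopfield} this matrix is built from
independent random patterns, and its eigenvalues follow the Marchenko--Pastur
law \cite{MP}. A network that learns from data sees only corrupted copies
(examples) of the patterns (archetypes) that it should recover \cite{AABD}.
Examples of the same archetype are correlated, and this changes the spectrum.

The regime of infinitely many examples per archetype was treated in \cite{AFL}.
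For a finite number of examples, Agliari, Duarte Mour\~ao, Fachechi and Vivo
\cite{ADFV} recently obtained an explicit density, and related its splitting
into two bulks to the onset of generalization. Their derivation assumes
convergence of the spectrum, replica symmetry, and the usual continuation and
exchange of limits in the number of replicas. The same law had appeared for
Gaussian data with two population eigenvalues \cite{Burda}. A rigorous proof
can be assembled from the general theory of sample covariance matrices
\cite{BZ,BVZ,SC} by regarding each neuron as one sample of a large anisotropic
vector.

Here we prove the formula without that theory. We decompose the matrix by
classes of examples rather than by neurons. Each class is isotropic in the
large dimension $N$, and all the correlations sit in one matrix of fixed size.
Two short lemmas then suffice, one probabilistic and one algebraic.

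\section*{The unsupervised Hebbian rule, class by class}

Fix the number $M\ge1$ of examples per archetype and their quality
$r\in[0,1]$. The network has $N$ neurons and $K$ archetypes, with
\[
 \alpha_N\doteq K/N\longrightarrow\alpha\in[0,\infty).
\]
Entry $i$ of example $l$ of archetype $k$ is $\xi^k_i\chi^k_{l,i}$. All the
$\xi^k_i$ and $\chi^k_{l,i}$ are independent signs, with $\E\xi^k_i=0$ and
$\E\chi^k_{l,i}=r$. We collect class $k$ in the $N\times M$ matrix
\[
 (Y_k)_{il}=\frac{\xi^k_i\chi^k_{l,i}}{\sqrt{NM}},
\]
and write $Y=(Y_1,\dots,Y_K)$. The unsupervised Hebbian matrix and its
regularized version \cite{FAB,ADFV}, with parameter $t>0$, are
\begin{equation}\label{eq:J}
 \tilde J^{H'}=YY^T=\sum_{k=1}^K Y_kY_k^T,\qquad
 \tilde J^{D'}=(1+t)\,Y(I+tY^TY)^{-1}Y^T .
\end{equation}
Setting their diagonals to zero gives the couplings $\tilde J^H$ and
$\tilde J^D$ used in the neural dynamics.

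The $NK$ rows of $Y_1,\dots,Y_K$ are independent copies of a vector
$y\in\mathbb R^M$ with
\begin{equation}\label{eq:rows}
 \E y=0,\qquad |y|^2=\frac1N,\qquad \E\,yy^T=\frac AN,\qquad
 A\doteq\frac{1-r^2}{M}I+\frac{r^2}{M}\mathbf 1\mathbf 1^T .
\end{equation}
The eigenvalues of $A$ are
\[
 \mu_1=\frac{1-r^2}{M}\quad(M-1\text{ times}),\qquad
 \mu_2=r^2+\mu_1\quad(\text{once}).
\]
In the Frobenius norm, $\|Y_k\|_F=1$ and $\|A\|_F\le\Tr A=1$.

\section*{Spectral law of the unsupervised Hebbian matrix}

Let $\rho_N=\frac1N\sum_i\delta_{\lambda_i}$ be the empirical spectral measure
of $\tilde J^{H'}$. As in \cite{ADFV}, the object to be computed is the limit
of $\E\rho_N$. Cube roots below are real, and $x_+=\max(x,0)$.

\begin{Main}
Let $r<1$, and set
\begin{align*}
 a(\lambda)&=\lambda\mu_1\mu_2,\\
 b(\lambda)&=(\alpha M-1)\mu_1\mu_2-\lambda(\mu_1+\mu_2),\\
 c(\lambda)&=[1-\alpha(M-1)]\mu_1+(1-\alpha)\mu_2+\lambda,
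\end{align*}
and, for $\lambda\ne0$,
\[
 u=\frac{2b^3-9abc-27a^2}{54a^3},\qquad
 v=\frac{3ac-b^2}{9a^2},\qquad D=u^2+v^3 .
\]
Then $\E\rho_N$ converges weakly to the probability measure
$\rho=(1-\alpha M)_+\,\delta_0+\tilde\rho'(\lambda)\,d\lambda$, where
\begin{equation}\label{eq:density}
 \tilde\rho'(\lambda)=\frac{\sqrt3}{2\pi}
 \Big(\sqrt[3]{\sqrt{D(\lambda)}+u(\lambda)}
     +\sqrt[3]{\sqrt{D(\lambda)}-u(\lambda)}\Big)\mathbf 1_{D(\lambda)>0}.
\end{equation}
In particular, for $\alpha M\ge1$ the limit has density $\tilde\rho'$.
\end{Main}

At $r=1$ the coefficient $a$ vanishes and \eqref{eq:density} is undefined. The
proof covers this case too, and gives the Marchenko--Pastur law.

The complete proof is the first section of the Supplementary Material (SM). It
rests on an exact identity for $s_N=\frac1N\Tr(I+t\tilde J^{H'})^{-1}$, $t>0$:
\begin{equation}\label{eq:exact}
 s_N=1-\alpha_NM+\frac1N\sum_{k=1}^K\Tr(I+tQ_k)^{-1}.
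\end{equation}
Here $Q_k$ is an $M\times M$ matrix produced by removing class $k$. A second
moment shows that $Q_k$ is close to $s_NA$, so $s_N$ nearly solves
\begin{equation}\label{eq:fixed}
 s=1-\alpha M+\alpha\Tr(I+tsA)^{-1}.
\end{equation}
The left side increases with $s$ and the right side does not, so a near
solution is near the solution. After a change of variables, \eqref{eq:fixed}
is the cubic $aq^3+bq^2+cq-1=0$, and $\pi\tilde\rho'$ is the largest imaginary
part of its roots.

\section*{Application to the zero-diagonal couplings and analytical checks}

Let $s(t)$ be the positive solution of \eqref{eq:fixed}. Removing one class
also shows that all diagonal entries of $(I+t\tilde J^{H'})^{-1}$ tend to
$s(t)$, uniformly and almost surely. This is Theorem~1 in the supplement of
\cite{ADFV}, and the second section of our SM proves it in a few lines. It has
the following consequence.

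\begin{Cor}
Almost surely, $\rho_N\to\rho$ weakly. Moreover, for $t>0$ let
\[
 f_t(\lambda)=\frac{(1+t)\lambda}{1+t\lambda},\qquad
 \bar\lambda=\frac{1+t}{t}\,\big(1-s(t)\big).
\]
Almost surely, the empirical spectral measures of $\tilde J^H$ and
$\tilde J^D$ converge weakly to the images of $\rho$ under
$\lambda\mapsto\lambda-\alpha$ and $\lambda\mapsto f_t(\lambda)-\bar\lambda$,
respectively.
\end{Cor}

As a check on \eqref{eq:fixed}, its solution expands as
$s(t)=1-\alpha t+(\alpha^2+\alpha\Tr A^2)t^2+O(t^3)$. This agrees with the
first two moments of $\E\rho_N$, which by \eqref{eq:rows} are $\alpha_N$ and
$\alpha_N^2+\alpha_N(1-1/N)\Tr A^2$. For $M=1$ or $r=1$ the equation becomes
$s=1-\alpha+\alpha/(1+ts)$, the one for the ordinary Hopfield matrix.

\section*{Conclusions and outlook}

The shortest rigorous route to \eqref{eq:density} that we can extract from the
literature goes through the $KM\times KM$ matrix $Y^TY$, whose population
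covariance is $I_K\otimes A$. The variance bound of Bryson, Vershynin and Zhao
\cite[Theorem~1.8 and Section~1.6]{BVZ} verifies the hypothesis of the theorem
of Bai and Zhou \cite{BZ}. That theorem needs a martingale argument for
self-averaging, and a comparison of the resolvent with a large deterministic
matrix at complex spectral parameter. One then returns to $YY^T$ and passes to
the real axis with the results of Silverstein and Choi \cite{SC}.

Three of these steps are absent from our proof. No comparison matrix is needed,
because \eqref{eq:exact} closes on the normalized trace itself. No
self-averaging step is needed, because monotonicity applies directly to the
random number $s_N$. No theory of boundary values is needed, because the
largest imaginary part of the roots of a polynomial is continuous in its
coefficients. What remains is one variance, one use of the Cauchy--Schwarz
inequality, and Cardano's formula.

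The individual tools are classical, and our contribution is the shorter route.
The closest argument is Yaskov's proof of the isotropic Marchenko--Pastur law
\cite{Yaskov}: our \eqref{eq:exact} is a rank-$M$ version of the trace identity
used there, in the tradition of \cite{MP,SB}. That proof retains the martingale
step and does not treat correlated examples. The real transform $s(t)$ is the
$\eta$-transform of \cite{TV}, and negative spectral parameters are also used,
e.g., in \cite{Chouard}. Lemma~\ref{lem:root} adapts the usual uniqueness
argument for the Marchenko--Pastur equation \cite{SB}, and
Theorem~\ref{thm:diag} applies the usual martingale decomposition \cite{BZ} to
a diagonal entry. The matrix $A$, the cubic and its solution are those of
\cite{ADFV}; see \cite{Burda} for the threshold at which the support splits.

Our results concern the distribution of the eigenvalues. The link between the
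two-bulk regime and retrieval of the archetypes, which \cite{ADFV} supports by
simulations, is a separate question that we do not address.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section*{Derivation of the limiting law by removal of one class}

Write $J=\tilde J^{H'}$, and for $t>0$ let
\[
 R=(I+tJ)^{-1},\qquad R_k=\big(I+t(J-Y_kY_k^T)\big)^{-1},\qquad
 Q_k=Y_k^TR_kY_k,\qquad s_N=\frac1N\Tr R .
\]
The matrices $R$ and $R_k$ are symmetric with eigenvalues in $(0,1]$, so $Q_k$
is positive semidefinite. Also, $R_k$ is independent of $Y_k$.

\begin{Lem}\label{lem:fixed}
For each $t>0$, Eq.~\eqref{eq:fixed} has a unique positive solution $s(t)$,
and $\E|s_N-s(t)|\to0$.
\end{Lem}

\begin{proof}
\emph{The exact identity.} The resolvent identity, and the same identity
multiplied on the right by $Y_k$, give
\begin{equation}\label{eq:res}
 R_k-R=tRY_kY_k^TR_k,\qquad RY_k=R_kY_k(I+tQ_k)^{-1}.
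\end{equation}
Hence $tY_k^TRY_k=I-(I+tQ_k)^{-1}$. The normalized trace of
$I-R=t\sum_kRY_kY_k^T$ is therefore \eqref{eq:exact}.

\medskip
\emph{The second moment.} Let $y_1,\dots,y_N$ be the rows of $Y_k$, and put
$Z_{ij}=y_iy_j^T-\delta_{ij}A/N$. By \eqref{eq:rows},
$\E\|Z_{ij}\|_F^2\le N^{-2}$, and averaging $Z_{ij}$ over either $y_i$ or $y_j$
gives zero. Thus $\E\Tr(Z_{ij}Z_{i'j'}^T)=0$ unless $\{i,j\}=\{i',j'\}$.
Conditioning on $R_k$, we get
\[
 \E\Big\|Q_k-\frac{\Tr R_k}{N}A\Big\|_F^2
 =\E\Big\|\sum_{i,j}(R_k)_{ij}Z_{ij}\Big\|_F^2
 \le\frac{2}{N^2}\,\E\|R_k\|_F^2\le\frac2N .
\]
By \eqref{eq:res}, $|\Tr R_k-\Tr R|\le t\|Y_k\|_F^2=t$. Since $\|A\|_F\le1$,
\begin{equation}\label{eq:Q}
 \E\|Q_k-s_NA\|_F\le\sqrt{2/N}+t/N .
\end{equation}

\emph{Monotonicity.} For $x\ge0$ let
$F(x)=x-1+\alpha\big[M-\Tr(I+txA)^{-1}\big]$. Since $F(0)=-1$ and $F'\ge1$, the
function $F$ has a unique zero $s(t)>0$, and $|x-s(t)|\le|F(x)|$. By
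\eqref{eq:exact},
\[
 F(s_N)=\frac1N\sum_{k=1}^K\Tr\big[(I+tQ_k)^{-1}-(I+ts_NA)^{-1}\big]
 +(\alpha-\alpha_N)\big[M-\Tr(I+ts_NA)^{-1}\big].
\]
The $k$-th difference of inverses equals
$t(I+tQ_k)^{-1}(s_NA-Q_k)(I+ts_NA)^{-1}$. Both inverses are contractions, so
its trace is at most $t\sqrt M\,\|Q_k-s_NA\|_F$ in modulus. By \eqref{eq:Q},
\[
 \E|s_N-s(t)|\le\E|F(s_N)|
 \le\alpha_Nt\sqrt M\big(\sqrt{2/N}+t/N\big)+M|\alpha-\alpha_N|
 \longrightarrow0 .\qedhere
\]
\end{proof}

The rest of the proof is deterministic. Put $\gamma_1=\alpha(M-1)$,
$\gamma_2=\alpha$ and
\[
 \Phi(q)=\frac1q+\sum_{n=1}^2\frac{\gamma_n\mu_n}{1-\mu_nq}.
\]
Equation~\eqref{eq:fixed} says that $\Phi(-ts)=-1/t$. Clearing denominators
produces the coefficients of the main result:
\begin{equation}\label{eq:P}
 P_z(q)\doteq a(z)q^3+b(z)q^2+c(z)q-1
 =q(1-\mu_1q)(1-\mu_2q)\big(z-\Phi(q)\big).
\end{equation}

\begin{Lem}\label{lem:root}
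If $\im z<0$, there is at most one $q$ with $\im q>0$ and $P_z(q)=0$.
\end{Lem}

\begin{proof}
By \eqref{eq:P}, such a root satisfies $\Phi(q)=z$. Define
$V(q)\in\mathbb C^2$ by $V_n(q)=\sqrt{\gamma_n}\,\mu_nq/(1-\mu_nq)$. For
non-real $p$ and $q$, subtraction gives
\begin{equation}\label{eq:diff}
 \Phi(p)-\Phi(q)=\Big(\frac1p-\frac1q\Big)
 \Big(1-\sum_{n=1}^2V_n(p)V_n(q)\Big).
\end{equation}
With $p=\bar q$ this reads $\im\Phi(q)=\im(1/q)\,(1-|V(q)|^2)$. So every root
in the upper half-plane has $|V(q)|<1$. For two distinct such roots,
\eqref{eq:diff} would give $\sum_nV_n(p)V_n(q)=1$, contradicting the
Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of the main result]
The probability measures $\E\rho_N$ live on $[0,\infty)$ and have bounded means
$\alpha_N$, so they are tight. It suffices to show that every subsequential
weak limit $\nu$ equals $\rho$. By Lemma~\ref{lem:fixed},
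\begin{equation}\label{eq:eta}
 \int\frac{\nu(dx)}{1+tx}=s(t)\qquad(t>0).
\end{equation}

\emph{The density.} The function $q(z)=\int(z-x)^{-1}\nu(dx)$ is analytic on
$\mathbb C\setminus[0,\infty)$, and $q(-1/t)=-ts(t)$. By \eqref{eq:P},
$P_z(q(z))=0$ for $z<0$, and hence on the whole domain by the identity theorem.
If $\im z<0$ then $\im q(z)>0$, so Lemma~\ref{lem:root} gives
\[
 \im q(z)=h(z)\doteq\max\{\im p:\ P_z(p)=0\}.
\]
The leading coefficient of $P_z$ vanishes only at $z=0$. By continuity of the
roots, $h$ is continuous on all of $\mathbb C\setminus\{0\}$.

Now $\pi^{-1}\im q(\lambda-i\epsilon)$ is the density of the convolution of
$\nu$ with the Cauchy law of width $\epsilon$. As $\epsilon\downarrow0$, these
convolutions converge weakly to $\nu$, while their densities converge to
$h(\lambda)/\pi$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$.
Hence $\nu(d\lambda)=\pi^{-1}h(\lambda)\,d\lambda$ on
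$\mathbb R\setminus\{0\}$.

For real $\lambda\ne0$, the substitution $p=x-b/(3a)$ turns $P_\lambda(p)=0$
into $x^3+3vx+2u=0$. By Cardano's formula, all roots are real if $D\le0$. If
$D>0$ they are
\[
 S_--S_+\quad\text{and}\quad
 \frac{S_+-S_-}{2}\pm\frac{i\sqrt3}{2}(S_++S_-),
 \qquad S_\pm=\sqrt[3]{\sqrt D\pm u},
\]
and $S_++S_->0$. Thus $h/\pi$ is the function \eqref{eq:density}.

\medskip
\emph{The mass at zero.} By \eqref{eq:eta},
$\nu(\{0\})=\lim_{t\to\infty}s(t)$, which is at least $1-\alpha M$ by
\eqref{eq:fixed}. If this limit is positive, then $ts(t)\to\infty$. Since $A$
is positive definite, the trace in \eqref{eq:fixed} then tends to zero, and the
limit equals $1-\alpha M$. So $\nu(\{0\})=(1-\alpha M)_+$, and $\nu=\rho$.
\end{proof}

For $r=1$ both lemmas hold as stated. Now $P_z(q)=-zq^2+(1-\alpha+z)q-1$, and
\eqref{eq:fixed} reads $s=1-\alpha+\alpha/(1+ts)$. The same argument, with the
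quadratic formula in place of Cardano's, gives
\[
 \rho=(1-\alpha)_+\delta_0+
 \frac{\sqrt{[4\lambda-(1-\alpha+\lambda)^2]_+}}{2\pi\lambda}\,
 \mathbf 1_{\lambda>0}\,d\lambda .
\]

\section*{Self-averaging of the diagonal and of the spectral measures}

This section is not needed for the main result. It uses one outside fact
\cite{Rio}: real martingale differences $d_1,\dots,d_n\in L^p$, with $p\ge2$,
satisfy
\begin{equation}\label{eq:rio}
 \Big\|\sum_jd_j\Big\|_{L^p}^2\le(p-1)\sum_j\|d_j\|_{L^p}^2 .
\end{equation}

\begin{Theorem}\label{thm:diag}
For each $t>0$, $\max_{i\le N}|R_{ii}-s(t)|\to0$ almost surely.
\end{Theorem}

\begin{proof}
Let $w$ be the $i$-th column of $R_k$. It is independent of $Y_k$, and
$|w|\le1$. By \eqref{eq:res},
\[
 0\le(R_k-R)_{ii}=t\,w^TY_k(I+tQ_k)^{-1}Y_k^Tw\le t\,|Y_k^Tw|^2 .
\]
Given $w$, each of the $M$ coordinates of $Y_k^Tw$ is a sum of independent
centered terms of moduli $|w_j|/\sqrt{NM}$. By \eqref{eq:rio} with $p=12$, its
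square has $L^6$ norm at most $11/(NM)$. Hence
$\|(R_k-R)_{ii}\|_{L^6}\le11t/N$.

Let $\E_k$ denote expectation given $Y_1,\dots,Y_k$. Since $R_k$ does not
involve $Y_k$,
\[
 R_{ii}-\E R_{ii}=\sum_{k=1}^K(\E_k-\E_{k-1})(R-R_k)_{ii}.
\]
Then \eqref{eq:rio} with $p=6$ gives
$\|R_{ii}-\E R_{ii}\|_{L^6}^2\le5K(22t/N)^2$. Summing sixth powers over $i$, we
find $\E\max_i|R_{ii}-\E R_{ii}|^6=O(N^{-2})$. By the Borel--Cantelli lemma the
maximum tends to zero almost surely. Finally, the neurons are exchangeable, so
$\E R_{ii}=\E s_N$, which tends to $s(t)$ by Lemma~\ref{lem:fixed}.
\end{proof}

In \cite{ADFV} this theorem is stated for $(J+t^{-1}I)^{-1}=tR$, and the limit
is written $(\mathcal Q+t^{-1})^{-1}$, where $\mathcal Q$ is the limit of
$\frac1N\Tr[(I+tY^TY)^{-1}(I_K\otimes A)]$. The two forms agree. Indeed, the
diagonal blocks of $(I+tY^TY)^{-1}=I-tY^TRY$ are the matrices $(I+tQ_k)^{-1}$.
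By \eqref{eq:Q} and Lemma~\ref{lem:fixed}, the normalized trace converges in
$L^1$ to $\alpha\Tr[(I+tsA)^{-1}A]=(1-s)/(ts)$, with $s=s(t)$. Therefore
$(\mathcal Q+t^{-1})^{-1}=ts(t)$.

\begin{proof}[Proof of the corollary]
By Theorem~\ref{thm:diag}, almost surely $s_N\to s(t)$ for all rational $t>0$.
Each $\rho_N$ has mean $\alpha_N$, so the sequence is tight. On this event,
every subsequential limit $\nu$ satisfies \eqref{eq:eta} for rational $t$, and
so for all $t>0$ by continuity. We showed above that \eqref{eq:eta} forces
$\nu=\rho$. Hence $\rho_N\to\rho$ almost surely.

The claim for $\tilde J^H=J-\alpha_NI$ follows at once. Next, \eqref{eq:J}
gives $\tilde J^{D'}=f_t(J)=\frac{1+t}{t}(I-R)$. The matrix
$\tilde J^D-(f_t(J)-\bar\lambda I)$ is thus diagonal, with entries
$\frac{1+t}{t}(R_{ii}-s(t))$. By Theorem~\ref{thm:diag}, its operator norm
tends to zero almost surely. By Weyl's inequality, the ordered eigenvalues of
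$\tilde J^D$ and of $f_t(J)-\bar\lambda I$ differ by at most this norm. Since
$f_t$ is continuous on $[0,\infty)$, the last claim follows.
\end{proof}

\end{document}
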